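# Gradient Flow Beyond the First Saddle: The Exact Schedule of Feature Learning from One Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-layer network of fixed width, trained by gradient flow from a random start on one batch of $n$ samples from a $d$-dimensional multi-index model. Directions in which the target is even are invisible on bounded time scales. Montanari and Wang predicted that, for $n\asymp d$, an outlier of the Hessian governs when such a direction is first learned.

Under nondegeneracy conditions, we determine the whole trajectory: which directions are learned, in what order, at what times up to a factor $1+o(1)$, and where the flow ends. The answer is a piecewise linear recursion for the logarithms of the overlaps, reflected at the sampling noise level $n^{-1/2}$. For $n\ge Cd$, our conditions follow from conditions on a finite-dimensional ODE. A direction with a negative outlier in the first phase may never be learned, one without may be learned later, and more data can delay learning.

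## 1 Introduction

Imagine that a response depends on a high-dimensional covariate through a few unknown directions. After a rotation, the data are i.i.d. pairs
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=h(x_{i1},\dots,x_{ik},\varepsilon_i),\qquad 1\le i\le n,$$
with independent noise $\varepsilon_i$. We assume that $h$ is even in each of its first $r$ arguments, and call these $r$ directions *hard*. Which of them does a neural network find, and when?

### 1.1 Feature learning via gradient flow

We train the weights $\Theta\in\mathbb R^{d\times m}$ by
$$\dot\Theta=-\nabla R(\Theta),\qquad R(\Theta)=\frac1n\sum_{i=1}^n\psi(y_i,\Theta^\top x_i)+\frac\mu2\|\Theta\|^2,\qquad\mu\ge0.\tag{1}$$
The entries of $\Theta(0)$ are i.i.d. $\mathcal N(0,1/d)$, independent of the data. The function $\psi(y,\cdot)$ is $C^3$, and its first three derivatives are bounded uniformly in $y$. A network with a fixed second layer corresponds to $\psi(y,u)=\ell(y,\sum_a c_a\sigma(u_a))$. Row $j$ of $\Theta$ contains the overlaps of the neurons with direction $j$.

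The parameters $k,r,m,h,\psi,\mu$ are fixed, while
$$d\to\infty,\qquad \liminf n/d>0,\qquad \log n/\log d\to\nu\in[1,\infty).$$
The proportional regime has $\nu=1$. We use Frobenius norms for weight matrices and operator norms for linear maps. "W.h.p." means with probability tending to one, and $o(1)$ is understood in probability. We write $o_N(1)$ for a quantity that vanishes in probability as $d\to\infty$ and then $N\to\infty$.

### 1.2 What comes after the first saddle?

On bounded time scales the hard rows stay near zero. Montanari and Wang [MW26] computed the ratio $n/d$ above which the Hessian at the end of this first phase has a negative outlier aligned with the hard directions. They left open its connection to the dynamics at times of order $\log d$.

A proof of that connection would describe only the first escape. Learning one direction changes the curvature in all the others, and their overlaps have by then grown or shrunk by powers of $d$. The same samples have also been in use for a time of order $\log d$, beyond the reach of fixed-time mean-field theory. Our aim is to describe all of the later stages.

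### 1.3 Main findings

**The skeleton.** Let $\mathcal V_p$ be the space of matrices whose rows $p+1,\dots,r$ vanish. Let $\mathcal U_j$ be the space of those whose hard rows other than $j$ vanish. Write $H_j(\Theta)$ for the compression of $\nabla^2R(\Theta)$ to $\mathcal U_j$. Number the hard directions in the order in which they will be learned, and define curves $\Gamma^p$ and *plateaus* $\Theta^p$, for $0\le p\le P$, as follows.

- $\Gamma^0$ is the gradient flow of $R$ on $\mathcal V_0$, started from the projection of $\Theta(0)$.
- $\Theta^p=\lim_{t\to\infty}\Gamma^p(t)$.
- $\Gamma^{p+1}$ is a gradient flow line of $R-\langle\nabla R(\Theta^p),\cdot\rangle$ on $\mathcal V_{p+1}$. It leaves $\Theta^p$ at $t=-\infty$, tangent to the lowest eigenvector of the Hessian on that space. There are two such *branches*.

The linear term makes $\Theta^p$ an exact critical point, and will turn out to be of order $n^{-1/2}$. We call these curves and points the *skeleton*. For $p<j\le r$, define the *rate* $\gamma_{pj}=-\lambda_{\min}(H_j(\Theta^p))$.

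**The schedule.** Put $\kappa_0=0$ and $e_{0j}=-1/2$. For $p<P$ and $j>p+1$, put
$$\kappa_{p+1}=\kappa_p-\frac{e_{p,p+1}}{\gamma_{p,p+1}},\qquad e_{p+1,j}=\max\Big\{e_{pj}+\gamma_{pj}(\kappa_{p+1}-\kappa_p),\,-\frac\nu2\Big\}.\tag{2}$$
The overlap with direction $j$ is about $d^{e_{pj}}$ on arrival at plateau $p$. We call $-\nu/2$ the *floor*.

The skeleton is *regular* if it meets the stability and nondegeneracy conditions (R1)–(R4) of Section 4. The same definitions apply to the population risk $\bar R=\mathbb ER$, started from orthonormal columns whose first $k$ rows vanish. By rotation invariance, regularity of the population skeleton is a property of a finite-dimensional ODE.

**Theorem 1.** *Suppose the population skeleton is regular, with schedule $(\bar\kappa_p)$. For every $\epsilon>0$ there is $C$ such that the following hold when $n\ge Cd$.*

1. *For $1\le p\le P$, row $p$ first reaches a small constant size at a time that is w.h.p. within $\epsilon\log d$ of $\bar\kappa_p\log d$.*
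2. *Rows $P+1,\dots,r$ are $o(1)$ uniformly over all $t\ge0$.*
3. *W.h.p. the flow converges to a local minimizer within $\epsilon$ of a final population plateau.*

Theorem 2 below applies at any ratio $n/d$ at which the empirical skeleton is regular, and replaces $\epsilon\log d$ by $o(\log d)$.

**Corollary 1.** *There is a bounded target with $k=r=3$ for which a single cosine neuron, trained with the square loss and $\mu=0$, w.h.p. behaves as follows. Here $\delta$ is any large enough constant, and the numbers are accurate to $\pm0.01$.*

| Direction | Lowest eigenvalue of $H_j(\Theta^0)$ | Learning time, $n=\lfloor\delta d\rfloor$ | Learning time, $n=d^2$ |
|---|---|---|---|
| 1 | $-2$ | $0.25\log d$ | $0.25\log d$ |
| 2 | $+1$ | $0.75\log d$ | $1.00\log d$ |
| 3 | $-1$ | never | never |

Three consequences deserve mention.

- *The first Hessian does not determine what is learned.* Direction 3 is unstable at first and is never learned. Direction 2 is stable at first and is learned.
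- *The population flow can give the wrong times.* The floor stays at $-1/2$ for every constant ratio $n/d$, however large.
- *One batch suffices.* All stages use the same $O(d)$ samples, without added noise or small initialization.

## 2 Why is there a floor?

This section is heuristic and is not used in the proofs.

### 2.1 Population dynamics

By symmetry, row $j$ of $\nabla\bar R$ vanishes whenever row $j$ of $\Theta$ does. A small overlap therefore evolves linearly, at rate $\gamma_{pj}$ on plateau $p$. It starts at size $d^{-1/2}$, and the first overlap to reach constant size moves the flow to the next plateau. This gives (2) without the floor.

### 2.2 The effect of finitely many samples

At a point whose row $j$ vanishes, row $j$ of the empirical gradient is $n^{-1/2}Z_j(\Theta)$, where
$$Z_j(\Theta)=\frac1{\sqrt n}\sum_{i=1}^nx_{ij}\nabla\psi(y_i,\Theta^\top x_i).\tag{3}$$
If $\Theta$ is independent of the signs of the $x_{ij}$, this sum is of order one. A contracting overlap then stops near $n^{-1/2}$, and grows from that level if it later becomes unstable.

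### 2.3 Key ingredient: driven comparison flows

The actual trajectory depends on those signs, and a uniform bound on the gradient error gives only $\sqrt{d/n}$. We therefore compare with a flow in which row $j$ is zero and the other hard rows are copied from the actual trajectory. It depends on the signs only through a low-dimensional path, whose distant past it forgets. The set of states it can reach has dimension-free entropy, so (3) can be controlled uniformly over that set.

## 3 Related work

Dynamical mean-field theory describes (1) for $n\asymp d$ on bounded time intervals [CCM21]. Dandi et al. [DTA+24] used it to show that reusing data helps, but does not reveal symmetric directions in bounded time. The closest work is [MW26], whose spectral results concern the first phase of discrete gradient descent. Sequential recovery of subspaces by message passing was studied in [TDD+25], with side information.

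Several papers follow a randomly initialized iteration for logarithmic time when there is a single direction. Chen, Chi, Fan and Ma [CCFM19] treat phase retrieval with $d\,\mathrm{polylog}\,d$ samples. We borrow their device of comparing with a trajectory that is independent of the signs of the signal coordinate. Han [Han25] covers general single-index models at large aspect ratios, and Kovačević et al. [KJW+26] obtain linear sample size for a truncated quadratic link. For message passing, [LFW23, CSX26] show by anti-concentration that sampling fluctuations start the escape.

Saddle-to-saddle learning has been analyzed for online SGD [ABM23] and for population flows [BBP23]. Piecewise linear schedules without a floor appear in diagonal linear networks with vanishing initialization [Ber23, PF23]. The idea that small noise sets the passage times along a chain of saddles goes back to work on heteroclinic networks [SH90, Bak11]. There the dimension is fixed and the noise is fresh at every instant. Here the dimension grows and the noise is a fixed function of the data.

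## 4 Analysis

Call an array of rates *generic* if:

- all rates are nonzero, $\gamma_{p,p+1}>0$ for $p<P$, and $\gamma_{Pj}<0$ for $j>P$;
- all $e_{pj}$ are negative, so there are no ties;
- the two entries of the maximum in (2) differ whenever $p+1<P$.

A pair $(p,j)$ with $p<P$ and $j>p$ is *live* if $\gamma_{pj}>0$ or $e_{pj}>-\nu/2$.

The skeleton is **regular** if the following hold w.h.p. for every choice of branches. The constants do not depend on $d$. Branch labels and time origins are chosen as functions of the curves.

**(R1) Stable plateaus.** Within distance $\rho_0$ of $\Theta^p$, the compression of $\nabla^2R$ to $\mathcal V_p$ is at least $c_p>0$.

**(R2) Short transitions.** For every $\epsilon>0$ there is $N$ such that $\|\Gamma^p(t)-\Theta^p\|\le\epsilon$ for $t\ge N$, and, if $p\ge1$, $\|\Gamma^p(t)-\Theta^{p-1}\|\le\epsilon$ for $t\le-N$.

**(R3) Separated rates.** The rates lie in a compact set of generic arrays, on which their signs and the set of pairs on the floor are constant. For each live pair there are constants $\vartheta$ and $g>0$ such that $-\gamma_{pj}\le\vartheta-g$, while $c_p$ and the second eigenvalue of $H_j(\Theta^p)$ are at least $\vartheta+g$.

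For a live pair, let $v_{pj}$ be a unit eigenvector for $-\gamma_{pj}$. Let $\Phi(t,s)$ be the propagator of $\dot\Delta=-H_j(\Gamma^p(t))\Delta$. Given $N$, put $a_N=\|\Phi(N,0)\|$, and let $q(s)\in\mathbb R^m$ be row $j$ of $\Phi(N,s)^\top v_{pj}$.

**(R4) No cancellation.** There is $c>0$ such that, for each live pair and each large fixed $N$:

1. if $p=0$, then $\|q(0)\|\ge ca_N$;
2. if $p\ge1$ and $e_{pj}>-\nu/2$, then $|\langle v_{pj},\Phi(N,-N)v_{p-1,j}\rangle|\ge ca_N\|\Phi(0,-N)\|$;
3. if $p\ge1$ and $e_{pj}=-\nu/2$, then
$$\frac1n\sum_ix_{ij}^2\Big(\int_{-N}^N\big\langle q(s),\nabla\psi(y_i,\Gamma^p(s)^\top x_i)\big\rangle\,ds\Big)^2\ge c^2a_N^2.$$

Condition (R4) says that the initialization, the incoming mode or the sampling noise, respectively, has a nonzero component along $v_{pj}$. For the population skeleton, the average in item 3 is an expectation.

**Theorem 2.** *Suppose the skeleton is regular. There are a random choice of branches and random times $0=\tau_0<\dots<\tau_P$ such that, with $\kappa_p$ computed from the rates of those branches,*
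$$\tau_p=(\kappa_p+o(1))\log d,\qquad \sup_{|t|\le N,\ t\ge-\tau_p}\|\Theta(\tau_p+t)-\Gamma^p(t)\|=o(1)\tag{4}$$
*for every fixed $N$. Moreover, with $\tau_{P+1}=\infty$,*
$$\sup_{\tau_p+N\le t<\tau_{p+1}-N}\|\Theta(t)-\Theta^p\|=o_N(1).\tag{5}$$
*Row $p$ first reaches a small constant size at time $\tau_p+O(1)$. W.h.p. the flow converges to a local minimizer within $O_{\mathbb P}(n^{-1/2})$ of $\Theta^P$.*

### 4.1 Outline of the proof

We attach to each hard direction a linear equation with small forcing (Section 4.2), and control its coefficients near the skeleton (Section 4.3). We then prove (4) and (5) by induction over the plateaus (Section 4.4).

Let $X$ be the data matrix. We work on the event that its last $d-r$ columns have operator norm at most $C\sqrt n$, and that $\frac1n\sum_ix_{ij}^8\le C$ and $\max_i|x_{ij}|\le\log n$ for $j\le r$. This event holds w.h.p., and on it $\|\nabla^2R\|\le L$ for a constant $L$.

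By (R2), the skeleton is bounded. There are finitely many choices of branches, so estimates hold for all of them at once. We take $g$ common to all pairs, with $g\le\min|\gamma_{pj}|$.

### 4.2 Random signs and comparison flows

Fix $j\le r$, and let $z$ be column $j$ of $X$. Let $\mathcal F_j$ be generated by $\Theta(0)$, the labels, the other columns and the $|z_i|$. Given $\mathcal F_j$, the signs of the $z_i$ are independent and uniform.

Call a matrix *blind* if it is $\mathcal F_j$-measurable and its row $j$ vanishes. For $p<j$, the points $\Gamma^p(t)$ and $\Theta^p$ are blind. Since $Z_j=O_{\mathbb P}(1)$ at a blind point, induction on $p$ gives $\|\nabla R(\Theta^p)\|=O_{\mathbb P}(n^{-1/2})$.

Call a random matrix $V\in\mathcal U_j$ *odd* if, for every $\omega>0$, it is w.h.p. within $\omega$ of a matrix with row $j$ equal to $a$ and $\mathcal V_0$-component $\mathcal Bz$. Here $a\in\mathbb R^m$ and the linear map $\mathcal B$ must be $\mathcal F_j$-measurable, with $\|a\|+\sqrt n\|\mathcal B\|\le C_\omega$. In particular, a fixed matrix supported on row $j$ is odd.

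**Lemma 1.** *Let $V$ be odd and $\Theta$ blind.*

(a) *$f(H_j(\Theta))V$ is odd for every continuous $f$. So are $\Phi V$ and $\Phi^\top V$, for a propagator along a blind curve over a fixed interval.*

(b) *$\|(\nabla^2R(\Theta)-H_j(\Theta))V\|=o(1)$.*

(c) *For every $\omega>0$ there is $\rho>0$ such that w.h.p. $\|(\nabla^2R(\Theta')-\nabla^2R(\Theta''))V\|\le\omega$ whenever $\|\Theta'-\Theta''\|\le\rho$.*

*Proof.* See Appendix A.

For a path $b(t)\in\mathbb R^{r\times m}$ whose row $j$ vanishes, define $\Theta[b]$ as follows. Its hard rows are $b(t)$. Its other rows start from those of $\Theta(0)$ and follow the corresponding rows of $-\nabla R(\Theta[b])$.

Fix constants $C_*$ and $N_*$. Let $\mathcal A_j$ be the set of endpoints $\Theta[b](t)$, over all $t$ and $b$ such that $\|b\|,\|\dot b\|\le C_*$ and $[0,t]$ splits into at most $2P+2$ intervals of two kinds:

- intervals of length at most $2N_*$;
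- *stays*, on which $\Theta[b]$ is within $\rho_0/4$ of a single plateau $\Theta^p$ with $p<j$.

This set is determined by $\mathcal F_j$.

**Lemma 2.** *We have $B:=\max_j\sup_{\mathcal A_j}\|Z_j\|=O_{\mathbb P}(1)$. For fixed $N$, enlarge $\mathcal A_j$ by the points $\Gamma^p(t)$ with $p<j$ and $|t|\le N$. On the enlarged set $\sup\|Z_j\|=O_{\mathbb P}(1)$, and $Z_j(\Theta)-Z_j(\Theta')=o(1)$ uniformly over pairs at distance $o(1)$.*

*Proof.* See Appendix B.

In particular, on bounded intervals each $\Gamma^p$ solves (1) up to an error $o(1)$.

Now let $b$ consist of the hard rows of the actual flow, with row $j$ set to zero. Put $\Theta^{(j)}=\Theta[b]$ and $\Delta_j=\Theta-\Theta^{(j)}$. Then $\Delta_j\in\mathcal U_j$, its row $j$ equals that of $\Theta$, and
$$\dot\Delta_j=-\tilde H_j\Delta_j-n^{-1/2}Z_j(\Theta^{(j)}).\tag{6}$$
The last term sits in row $j$, and $\tilde H_j$ is the average of $H_j$ on the segment from $\Theta^{(j)}$ to $\Theta$. Because (6) lives in $\mathcal U_j$, it excludes the faster instabilities of the other hard directions.

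### 4.3 Geometry near a plateau

Consider the following condition on a symmetric operator $H$ and a unit vector $v$:
$$\|(H+\gamma)v\|\le\omega,\qquad H\succeq g-\gamma\ \text{ on }v^\perp.\tag{7}$$

**Lemma 3.** *There is $c'>0$ such that, for every $\omega>0$, some $\rho>0$ has the following property w.h.p. Let $H$ be any average of Hessians at points within $2\rho$ of $\Theta^p$.*

(a) *If $(p,j)$ is live, the compression of $H$ to $\mathcal U_j$ satisfies (7) with $\gamma_{pj}$ and $v_{pj}$. For $j=p+1$, so does its compression to $\mathcal V_{p+1}$.*

(b) *If $(p,j)$ is not live, its compression to $\mathcal U_j$ is at least $c'$. If $p=P$, then $H\succeq c'$.*

**Lemma 4.** *Let $\dot\Delta=-H(t)\Delta+f(t)$, where $H(t)$ satisfies (7) and $\|f\|\le\phi$. Let $u$ and $w$ be the norms of the components of $\Delta$ along and orthogonal to $v$. Let $Q\ge1$ and suppose $\omega':=5Q^2\omega\le g/4$.*

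(a) *$\frac d{dt}\|\Delta\|\le(\gamma+2\omega)\|\Delta\|+\phi$.*

(b) *If $w(0)\le Qu(0)$, then as long as $\phi\le\omega u$,*
$$|\dot u/u-\gamma|\le\omega',\qquad w/u\le\min\{Q,\ Qe^{-gt}+\omega'/g\}.$$

(c) *Every propagator $\Phi$ satisfies $\|\Phi\|\le5\|\Phi v\|$. This and (b) also apply to transposed propagators.*

(d) *$\frac d{dt}(w-u)\le(\gamma-g/2)(w-u)+2\phi$.*

**Lemma 5.** *Suppose (7) holds on $\mathcal V_{p+1}$ within $2\rho$ of $\Theta^p$, with $\gamma=\gamma_{p,p+1}$ and $\omega\le g/20$. Let $\Xi:[-\ell,0]\to\mathcal V_{p+1}$ stay within $\rho$ of $\Theta^p$ and solve the equation of $\Gamma^{p+1}$ up to error $\phi$. Then $\Xi(0)$ is within*
$$e^{(\gamma-g/2)\ell}\big(\|\Xi(-\ell)-\Theta^p\|+2\ell\phi\big)+2\rho e^{-g\ell/4}$$
*of $\Theta^p$ or of a point that a branch reaches before leaving the $2\rho$-ball.*

*Proofs.* See Appendix C.

### 4.4 Induction over the plateaus

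Fix $\rho_*\le\rho_0/8$ so that Lemma 3 holds with a small fixed $\omega$. By Lemma 4(b), each branch crosses the sphere of radius $\rho_*$ about $\Theta^p$ at a speed bounded below. Take $N_*$ from (R2) with $\epsilon=\rho_*/4$, and take $C_*$ large.

Given $\tau_p$, consider the first time after $\tau_p+N_*$ at which $\Theta$ reaches that sphere. Define $\tau_{p+1}$ as this time minus the crossing time of the branch identified in Step 3 below. Up to that first time, $\Theta^{(j)}\in\mathcal A_j$ for $j>p$, provided $\|\Delta_j\|\le\rho_*$ has held throughout. The forcing in (6) is then at most $Bn^{-1/2}$.

#### 4.4.1 Induction hypotheses

At stage $p$ we assume (4) and, for every $j>p$:

- **(I1)** $\sup_{t\le\tau_p}\|\Delta_j(t)\|=o(1)$.
- **(I2)** If $1\le p<P$ and $e_{pj}>-\nu/2$, then $\|\Delta_j(\tau_p-N)\|=d^{e_{pj}+o(1)}$, and its angle with $\pm v_{p-1,j}$ is $o_N(1)$.
- **(I3)** If $1\le p<P$ and $e_{pj}=-\nu/2$, then w.h.p. $\|\Delta_j(\tau_p-N)\|\le CBn^{-1/2}$ for each large $N$, with $C$ independent of $N$.

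For $p=0$ these follow from the initialization and Grönwall's inequality.

#### 4.4.2 Induction step

Let $p<P$. By (4), (I1) and Grönwall's inequality, $\Theta^{(j)}$ also follows $\Gamma^p$ on bounded windows around $\tau_p$.

**Step 1: arrival.** Fix a live pair, and let $u,w$ be the component norms of $\Delta_j$ relative to $v=v_{pj}$. We claim that for every $\epsilon>0$ there is $Q$ with the following property. For any $\omega>0$ and all large $N$, with probability at least $1-\epsilon-o(1)$,
$$w\le Qu,\qquad Bn^{-1/2}\le\omega u,\qquad u=d^{e_{pj}+o(1)}\qquad\text{at time }\tau_p+N.\tag{8}$$
At a small cost in probability, we may treat $B$ and $\sqrt d\,\|\Delta_j(0)\|$ as bounded by constants.

Measure time from $\tau_p$, and let $\tilde\Phi$ be the propagator of (6). Duhamel's formula and Lemma 1(a),(c), applied on a fine finite grid of times, give
$$(\tilde\Phi-\Phi)V=o(1),\qquad(\tilde\Phi-\Phi)^\top V=o(1)\tag{9}$$
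for odd $V$, uniformly on bounded windows. Appendix C shows that each $v_{pj}$ is a bounded combination of $m$ odd matrices, so (9) holds for these eigenvectors too.

Lemmas 3 and 4 apply outside $[-N_*,N_*]$, and that interval changes norms by bounded factors. Hence Lemma 4(c) and (9) give
$$\|\tilde\Phi(N,0)\|\le Ca_N,\tag{10}$$
with $C$ independent of $N$. In case 2 of (R4), they also give $\|\tilde\Phi(0,-N)\|\le C\|\Phi(0,-N)\|$. If $\gamma_{pj}>0$, Lemma 4(b),(c) for the transpose give
$$\|\tilde\Phi(N,s)\|\le Ce^{-c''|s|}a_N\qquad(0\le s\le N)\tag{11}$$
for some $c''>0$, and $a_N\to\infty$ with $N$. In case 3, $\gamma_{p-1,j}<0$, so (6) contracts before time $-N_*$. Then (11) extends to $-N\le s\le0$.

*Case 1: $p=0$.* By (6), (9) and Lemma 2,
$$\langle v,\Delta_j(N)\rangle=\langle q(0),\theta\rangle-\frac1{\sqrt n}\int_0^N\langle q(s),Z_j(\Gamma^0(s))\rangle\,ds+o(d^{-1/2}),$$
where $\theta\sim\mathcal N(0,I_m/d)$ is row $j$ of $\Theta(0)$. This row is independent of the data and the skeleton. By (R4), $u\ge\epsilon'a_Nd^{-1/2}$ with probability $1-O(\epsilon')-o(1)$.

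We also have $\|\Delta_j(N)\|\le Ca_Nd^{-1/2}$. If $\gamma_{0j}>0$, this follows from (11). Otherwise $\nu>1$, the forcing is negligible, and it follows from (10). This proves (8).

*Case 2: $p\ge1$, above the floor.* By (I2), the forcing is negligible on the window, and $\Delta_j(-N)$ is a multiple of $v_{p-1,j}+o_N(1)$. Put $A=a_N\|\Phi(0,-N)\|\,\|\Delta_j(-N)\|$. Then (R4) and (9) give $u\ge cA/2$. The two propagator bounds give $\|\Delta_j(N)\|\le CA$. This proves (8).

*Case 3: $p\ge1$, on the floor.* By (I3) and (11), $\|\Delta_j(N)\|\le CBa_Nn^{-1/2}$. Using also (9) and Lemma 2,
$$\sqrt n\,\langle v,\Delta_j(N)\rangle=-\int_{-N}^N\langle q(s),Z_j(\Gamma^p(s))\rangle\,ds+O(Be^{-c''N}a_N)+o(1).\tag{12}$$

Let $E$ range over the $m$ standard basis matrices of row $j$. By Appendix C, each $\langle v,E\rangle v$ is odd, and $\max_E|\langle v,E\rangle|$ is bounded below. By Lemma 1(a), the function $\langle v,E\rangle q(s)$ can be approximated uniformly on $[-N,N]$, to any accuracy, by a bounded $\mathcal F_j$-measurable function.

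Substitute this function for $q$ in the integral. Given $\mathcal F_j$, the result is a sum of independent signs with coefficients $O(\log n/\sqrt n)$. By (R4), its conditional standard deviation is at least a constant times $a_N$ for at least one $E$. Apply the Berry–Esseen theorem to each $E$ and take a union bound. It follows that the integral in (12) exceeds $\epsilon'a_N$ in absolute value with probability $1-O(\epsilon')-o(1)$. Since $a_N\to\infty$, (8) follows for large $N$.

**Step 2: the plateau.** Return to the original clock. Given $\epsilon$ and $Q$, choose $\omega$ small, then $\rho<\rho_*$ from Lemma 3, then $N$ large. Put $t_0=\tau_p+N$. While $\Theta$ is within $\rho_0$ of $\Theta^p$, (R1) gives
$$\|\Theta(t)-\Theta^p\|\le e^{-c_p(t-t_0)}\|\Theta(t_0)-\Theta^p\|+C\sup_{t_0\le s\le t}\max_{j>p}\|\Delta_j(s)\|+o(1).\tag{13}$$
Let $T$ be the first time after $t_0$ at which $\max_{j>p}\|\Delta_j\|=\rho'$, where $\rho'$ is a small constant multiple of $\rho$. By (13), $\Theta$ and all these $\Theta^{(j)}$ stay within $\rho$ of $\Theta^p$ on $[t_0,T]$. Lemmas 3 and 4 therefore apply to (6), with three possible behaviors.

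- If $\gamma_{pj}>0$, then $u$ grows at rate $\gamma_{pj}\pm\omega'$ throughout, and $w\le Qu$.
- If the pair is live and $\gamma_{pj}<0$, then $u$ changes at that rate until it reaches $Bn^{-1/2}/\omega$. Throughout, $\|\Delta_j(t)\|\le e^{(\gamma_{pj}+2\omega)(t-t_0)}\|\Delta_j(t_0)\|+CBn^{-1/2}$.
- If the pair is not live, then $\|\Delta_j(t)\|\le e^{-c'(t-t_0)}d^{-\nu/2+o(1)}+CBn^{-1/2}$.

The rates are generic. For small $\omega$, the time $T$ is thus triggered by $j=p+1$, and
$$T=(\kappa_{p+1}+O(\omega')+o(1))\log d.$$
Every other $\Delta_j$ is $o(1)$ up to time $T$.

Suppose also that $p+1<P$, and consider times $T-O(1)$. If $e_{p+1,j}$ is above the floor, then $\Delta_j$ has size $d^{e_{p+1,j}+O(\omega')+o(1)}$ and angle $O(\omega')$ with $\pm v_{pj}$. If it is on the floor, then $\|\Delta_j\|\le CBn^{-1/2}$.

**Step 3: departure.** Let $\Xi(t)$ be the projection of $\Theta(T+t)$ onto $\mathcal V_{p+1}$, and put $\gamma=\gamma_{p,p+1}$. For fixed $\ell$, Lemma 5 applies with $\phi=o(1)$. By (13) and the growth of $\Delta_{p+1}$,
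$$\|\Xi(-\ell)-\Theta^p\|\le C(1+Q)e^{-(\gamma-g/4)\ell}+o(1).$$
The bound of Lemma 5 therefore vanishes as $d\to\infty$ and then $\ell\to\infty$.

At time $T$, the matrix $\Delta_{p+1}$ has norm $\rho'$ and is nearly parallel to $v_{p,p+1}$. So row $p+1$ of $\Theta(T)$ is bounded away from zero. Hence $\Theta(T)=\Gamma^{p+1}(s_0)+o(1)$ for some branch and some $s_0$.

By (R2), $s_0$ is bounded below. It is also bounded above, because the Hessian on $\mathcal V_{p+1}$ is positive at late times of the branch and has a negative direction near $\Theta^p$. Grönwall's inequality extends the approximation to bounded windows. Since the branch crosses the $\rho_*$-sphere at positive speed, $\tau_{p+1}=T-s_0+o(1)$.

The definition of $\tau_{p+1}$ does not involve $\epsilon$, $\omega$ or $\rho$. Letting these tend to zero proves (5) for $p$, and (4) and (I1)–(I3) for $p+1$.

### 4.5 The last plateau

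By Lemma 3(b), $R$ is strongly convex on a fixed ball around $\Theta^P$, and its gradient at the center is $O_{\mathbb P}(n^{-1/2})$. There is therefore a local minimizer within $O_{\mathbb P}(n^{-1/2})$ of $\Theta^P$. By (4) and (R2), $\Theta(\tau_P+N)$ is within $o_N(1)$ of it, and the distance decreases to zero afterwards. This gives (5) for $p=P$.

Finally, the statement about row $p$ follows from (4), (5) and Step 3, since that row vanishes on all earlier curves and plateaus. Theorem 2 is proved. ∎

Theorem 1 and Corollary 1 are deduced in Appendices D and E.

## 5 Discussion

When the skeleton is regular, the Hessians on its plateaus and the level $n^{-1/2}$ determine the entire schedule of feature learning. Several questions lie outside our results.

- *Moderate sample ratios.* Theorem 2 applies at any ratio, but we derive regularity from population quantities only when $n/d$ is a large constant or more.
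- *Degenerate skeletons.* We exclude marginally stable plateaus and ties between directions. In Theorem 1, stability also forces the population plateaus to lie in the signal subspace.
- *Discrete steps.* Our results are for gradient flow. For gradient descent each transition has a random phase, whose dependence on the signs would have to be controlled in Case 3.
- *Other symmetries.* We treat targets that are even in each hard coordinate. The hard subspaces of [MW26] are more general.

## A Proof of Lemma 1

We have
$$\nabla^2R(\Theta)V=\mu V+n^{-1}X^\top\mathcal D(\Theta)XV,$$
where $\mathcal D(\Theta)$ multiplies row $i$ by $D_i=\nabla^2\psi(y_i,\Theta^\top x_i)$. By approximation, we may assume that $V$ has exactly the form in the definition of oddness. Then $XV=\mathcal Mz$ for an $\mathcal F_j$-measurable map $\mathcal M$ of bounded norm.

For blind $\Theta$, the matrix $n^{-1}X^\top\mathcal D\mathcal Mz$ has three parts.

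- Its $\mathcal V_0$-component is $\mathcal B'z$, where $\mathcal B'$ is $\mathcal F_j$-measurable and $\|\mathcal B'\|\le C/\sqrt n$.
- A hard row other than $j$ is linear in the signs. It has conditional mean zero and variance $O(\log^2n/n)$.
- Row $j$ is quadratic in the signs. It has bounded conditional mean and variance $O(\log^4n/n)$.

This proves (b) and shows that $H_j(\Theta)V$ is odd, with bounds uniform in $\Theta$. Iterating gives the same for products of such Hessians, and for integrals of these products over bounded sets of times. The Weierstrass theorem and the Dyson series now give (a).

For (c), the fourth moment bound for sign sums and Cauchy–Schwarz give
$$\mathbb E\big[\|\mathcal Mz\|_{\ell^4}^4\mid\mathcal F_j\big]\le3\sum_a\Big(\sum_i\mathcal M_{ai}^2z_i^2\Big)^2\le3\|\mathcal M\|^4\sum_iz_i^4\le Cn.$$
This $\ell^4$ norm is a convex, $O(\log n)$-Lipschitz function of the signs. By the Efron–Stein inequality its conditional variance is $O(\log^2n)$, so it is w.h.p. at most $Cn^{1/4}$.

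Since $\nabla^2\psi$ is bounded and Lipschitz, the blocks at $\Theta'$ and $\Theta''$ satisfy $n^{-1}\sum_i\|D_i'-D_i''\|^4\le C\rho^2$. Hölder's inequality bounds the quantity in (c) by $C\sqrt\rho$. ∎

## B Proof of Lemma 2

We first show that, for small $\epsilon$, the covering numbers satisfy
$$\log\mathcal N(\mathcal A_j,\epsilon)\le C\epsilon^{-1}\log(1/\epsilon).\tag{14}$$
Take an endpoint $\Theta[b](t)$ and put $\ell=C\log(1/\epsilon)$. If some stay has length at least $\ell$, let $t_1$ be the time $\ell$ before the end of the last such stay. Otherwise let $t_1=0$. In both cases $t-t_1\le C\ell$.

Restart the non-hard rows at time $t_1$, from those of that stay's plateau in the first case and from those of $\Theta(0)$ in the second. Drive them by a path $b'$ within $\epsilon$ of $b$, and let $\eta$ be their distance from the original rows.

During a stay, (R1) gives $\dot\eta\le-c_p\eta+L\epsilon$ as long as $\eta\le\rho_0/2$. At all times $\dot\eta\le L(\eta+\epsilon)$. In the first case $\eta$ starts below $\rho_0/4$ and is $O(\epsilon)$ at the end of the long stay. In the second case it starts at zero. There are boundedly many short intervals, so $\eta(t)\le C\epsilon$.

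The endpoint is thus determined up to $C\epsilon$ by one of finitely many starting points, the duration up to $\epsilon$, and an $\epsilon$-approximation of a bounded Lipschitz path of duration $C\ell$. There are $e^{C\ell/\epsilon}$ such choices, which proves (14). Adding finitely many curves of bounded length preserves it.

Given $\mathcal F_j$, an increment of $Z_j$ between points with zero row $j$ is sub-Gaussian, with variance proxy at most
$$\frac Cn\sum_iz_i^2\|(\Theta-\Theta')^\top x_i\|^{3/2}\le C\|\Theta-\Theta'\|^{3/2}.$$
The first bound uses that $\nabla\psi$ is bounded and Lipschitz, and the second is Hölder's inequality. In the metric $\|\Theta-\Theta'\|^{3/4}$, the square root of the entropy is $O(\epsilon^{-2/3}\sqrt{\log(1/\epsilon)})$, which is integrable at zero. Dudley's entropy bound controls both the supremum and the modulus of continuity, uniformly in $d$. ∎

## C Proofs of Lemmas 3–5

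**Lemma 3.** Let $H'$ be the compression in question, and let $J$ be the set of hard rows $j>p$ that its space contains. Write $H_j=H_j(\Theta^p)$, and let $\Pi_j$ project onto row $j$. For (b), take $\vartheta=g=c'$ in this proof, where $2c'$ is less than all $c_p$ and $|\gamma_{pj}|$.

By (R1) and $\|H'\|\le L$, there is a constant $\alpha>0$ such that, for unit $U$,
$$\langle U,H'U\rangle\le\vartheta\quad\Longrightarrow\quad\max_{j\in J}\|\Pi_jU\|\ge\alpha.\tag{15}$$
Let $\chi$ equal $1$ below $\vartheta$, equal $0$ above $\vartheta+g$, and be linear in between. Telescoping powers and using Lemma 1 shows that $\|(f(H')-f(H_j))\Pi_j\|$ is arbitrarily small for small $\rho$, for each polynomial $f$. By approximation, the same holds for $f=\chi$.

In case (b), $\chi(H_j)=0$. An eigenvector $U$ of $H'$ with eigenvalue at most $\vartheta$ would have $\Pi_jU=\Pi_j\chi(H')U$ small for all $j\in J$. This contradicts (15).

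In case (a), $\chi(H_j)$ projects onto $v=v_{pj}$. By (15) applied to $H_j$, we have $\|\Pi_jv\|\ge\alpha$. So $v$ is a bounded combination of the odd matrices $\chi(H_j)E=\langle v,E\rangle v$. Lemma 1(b),(c) then give $\|(H'+\gamma_{pj})v\|\le\omega$.

Suppose the compression of $H'$ to $v^\perp$ had a unit eigenvector $U$ with eigenvalue $\lambda\le\vartheta$. Then $\|(H'-\lambda)U\|\le\omega$, so $\|\chi(H')U-U\|\le\omega/g$. Hence $\Pi_jU$ is close to $\langle v,U\rangle\Pi_jv=0$, again contradicting (15). ∎

**Lemma 4.** Condition (7) gives $H\succeq-\gamma-2\omega$, and hence (a). It also gives, almost everywhere,
$$|\dot u-\gamma u|\le\omega(u+w)+\phi,\qquad\dot w\le(\gamma-g)w+\omega u+\phi.$$
Subtracting proves (d). If $w\le Qu$ and $\phi\le\omega u$, then $|\dot u/u-\gamma|\le3Q\omega$ and $\frac d{dt}(w/u)\le-gw/u+\omega'$. This proves (b).

For a unit $U\perp v$, apply (b) with $Q=1$ to $v\pm U$. Both solutions keep a positive $v$-coordinate, so $|\langle v,\Phi U\rangle|\le\langle v,\Phi v\rangle$. Thus $\|\Phi(v+U)\|\le2\sqrt2\|\Phi v\|$, and $\|\Phi\|\le5\|\Phi v\|$. The transpose is the propagator of the same operators in reverse order. ∎

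**Lemma 5.** By Lemma 4(b) with $Q=1$, each branch satisfies $w\le u$ and $\dot u\ge(\gamma-g/4)u$, relative to $\Theta^p$, until it leaves the $2\rho$-ball. We can therefore shift a branch, or take the constant orbit, so that it has the same $v$-coordinate as $\Xi$ at time $0$.

At time $-\ell$ this orbit is within $2\rho e^{-(\gamma-g/4)\ell}$ of $\Theta^p$. Apply Lemma 4(d) to its difference from $\Xi$, for which $u(0)=0$. ∎

## D Proof of Theorem 1

We show that the empirical skeleton is regular and close to the population one. The claims then follow from Theorem 2 and the continuity of (2). Bars denote population objects.

**Uniform approximation.** Given $\eta>0$ and a ball of fixed radius, the gradients and Hessians of $R$ and $\bar R$ differ by at most $\eta$ on the ball w.h.p., once $n\ge C(\eta)d$ (compare [MBM18]).

On a $\rho$-net this follows from Bernstein's inequality and a union bound. Gradients extend by Lipschitz continuity. For Hessians, moving by $\rho$ changes at most $C\rho n$ of the blocks $D_i$ by more than $\sqrt\rho$. Their contribution is small, because Gaussian norm bounds and a union bound over row sets give
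$$\max_{|I|\le sn}\|X_I\|_{\rm op}^2\le C\big(d+sn\log(e/s)\big).$$
Note also that $\nabla^2\bar R$ is Lipschitz uniformly in $d$.

**Conditions (R1)–(R3).** We show inductively that $\Gamma^p$ is arbitrarily close to $\bar\Gamma^p$ on any fixed window when $\eta$ is small. For $p=0$ this is Grönwall's inequality, since $\Theta(0)$ is within $o(1)$ of a population starting point.

Given the claim for $p$, the curve enters a fixed ball of strong convexity in $\mathcal V_p$. It converges exponentially to a point within $C\eta$ of $\bar\Theta^p$. This gives (R1), the forward half of (R2), and, by Weyl's inequality, (R3).

At a point with zero row $j$, symmetry decouples that row from the rest of $\nabla^2\bar R$. Eigenvector perturbation therefore gives the conclusions of Lemma 3, with $\omega=C(\rho+\eta)$. Lemma 4(b) gives the backward half of (R2).

Apply Lemma 5 to a piece of $\bar\Gamma^{p+1}$ ending at a small fixed distance from the plateau, with $\phi=C\eta$. Taking $\ell$ large and then $\eta$ small shows that its endpoint is close to the empirical branch of the same sign. Match time origins by the crossing of a small sphere. Grönwall's inequality gives the claim for $p+1$.

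**Condition (R4).** Fix $N_0$ large and then $\eta$ small. The three inequalities hold at $N=N_0$ with $c/2$, by the preceding approximation. For item 3 we also use the law of large numbers along $\bar\Gamma^p$.

For $N>N_0$, put $U_+=\Phi(N,N_0)^\top v_{pj}$ and, for item 2, $U_-=\Phi(-N_0,-N)v_{p-1,j}$. By Lemma 4, these make angles $O(\omega)$ with the respective eigenvectors, where $\omega$ is as small as we wish. Moreover,
$$a_N\le5\|U_+\|a_{N_0},\qquad\|\Phi(0,-N)\|\le5\|U_-\|\,\|\Phi(0,-N_0)\|.$$
Items 1 and 2 thus pass from $N_0$ to $N$, with a smaller constant.

For item 3, the argument for (11) also applies to $\Phi$. Each integral at $N$, divided by $\|U_+\|$, therefore differs from the one at $N_0$ by $O((\omega+e^{-c''N_0})a_{N_0})$. So item 3 passes to $N$ as well. ∎

## E Proof of Corollary 1

Take $m=1$, $\psi(y,u)=\frac12(y-\cos u)^2$ and $y=h_0(z)+\varepsilon$. Here $z\in\mathbb R^3$ holds the hard coordinates, and $\varepsilon$ is uniform on $[-1,1]$. Writing $\Theta=(b,W)$ with $b\in\mathbb R^3$,
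$$\bar R=\mathrm{const}-e^{-\|W\|^2/2}F(b)+\tfrac14e^{-2\|b\|^2-2\|W\|^2},\qquad F(b)=\mathbb E[h_0(z)\cos\langle b,z\rangle].$$
Let
$$G(b)=-b_1^2+\tfrac12b_2^2-\tfrac12b_3^2+\tfrac12b_1^4+\tfrac34b_2^4-b_1^2b_2^2+b_1^2b_3^2,\qquad F_*=10-G+\tfrac14e^{-2\|b\|^2}.$$

The choice $h_0=\prod_j\mathrm{He}_{2a_j}(z_j)$ gives $F=e^{-\|b\|^2/2}\prod_j(-b_j^2)^{a_j}$. Expanding $e^{\|b\|^2/2}F_*$ in its Taylor series, we can thus make $F$ arbitrarily close to $F_*$ in $C^3$ on any fixed ball, with $h_0$ a polynomial that is even in each coordinate. Clipping $h_0$ at a high level preserves the approximation and makes it bounded.

We compute with $F_*$. By the perturbation argument of Appendix D, the conclusions persist for $F$, with arbitrarily small changes in the rates.

At $b=0$, the norm of $W$ decreases to zero, because $F_*(0)>1$. Afterwards $W=0$ and $\dot b=-\nabla G(b)$. The curvature in $W$ is $F_*-e^{-2\|b\|^2}\ge9$ along the skeleton, where $G\le0$.

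On the plane $b_3=0$, the function $G$ is coercive, and its critical points are
$$0,\qquad(\pm1,0,0),\qquad(\pm\sqrt2,\pm1,0),$$
in decreasing order of value. These are therefore the successive plateaus. The curvature along $b_1$ at the second is $4$. The eigenvalues in the plane at the third are $7\pm\sqrt{33}>0$. The rates are
$$(\gamma_{01},\gamma_{02},\gamma_{03})=(2,-1,1),\qquad(\gamma_{12},\gamma_{13})=(1,-1),\qquad\gamma_{23}=-3.$$
Thus (R1)–(R3) hold for $\nu=1$ and for $\nu=2$.

Row $j$ is a scalar block of the population propagator, and for live pairs it dominates the other block up to a constant. This gives items 1 and 2 of (R4).

Item 3 is needed only for $\nu=1$ and $(p,j)=(1,2)$. There $q(s)/q(0)$ is a fixed positive integrable function. The coefficient of $\varepsilon$ in the normalized integral tends to
$$\int_{-\infty}^{\infty}\frac{q(s)}{q(0)}\sin(b_1(s)z_1)\,ds,$$
which is nonzero for $0<|z_1|<1$. Since $\varepsilon$ is independent of $z$, item 3 holds.

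Finally, (2) gives $\bar\kappa_1=1/4$ and $\bar\kappa_2=1/4+\min\{3/4,\nu/2\}$. Theorem 1 and the eigenvalue approximation in Appendix D yield the table. ∎
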